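# Unimodality of Nested Quota Event Probabilities With Respect To Sample Size For Fisher's Noncentral Multiple Hypergeometric Random Variables

Claude

*Autonomous unpublished manuscript*

## Abstract

Let *X* count the colors in a set of *n* balls drawn from a finite urn with probability proportional to the product of the balls' weights. For equal weights, Levin showed that symmetric interval constraints on *X* become less likely as *n* moves away from half the population size, and later that rectangular event probabilities are log-concave in *n*. Both statements fail for unequal weights. We prove that the probability is nevertheless unimodal in *n*, for all positive weights and all interval constraints on groups of colors that are pairwise disjoint or nested. More generally, this holds for independent, finitely supported Pólya frequency variables of order three conditioned on their sum, and that class of laws cannot be enlarged.

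**Keywords:** Conditional Poisson sampling; localization; noncentral multiple hypergeometric distribution; Pólya frequency sequence; unimodality.

## 1. Introduction and preliminaries

Write $[s]=\{0,\dots,s\}$. Let $Y_1,\dots,Y_m$ be independent, let $Y_j$ have support $[s_j]$, and put $t=s_1+\cdots+s_m$. For $n\in[t]$, under $P_n$ the vector $X$ has the conditional law of $Y=(Y_1,\dots,Y_m)$ given $\sum_jY_j=n$.

A non-zero sequence $(G_k)_{k\in\mathbb Z}$ is a *Pólya frequency sequence of order $r$*, or $PF_r$, if all minors of order at most $r$ of the matrix $(G_{i-j})$ are non-negative. Thus $PF_2$ means non-negative and log-concave with interval support. By the Cauchy–Binet formula, $PF_r$ is preserved by convolution. We call a random variable $PF_r$ if its probability function is.

Our main example is the *weighted urn*. It holds $s_j$ balls of color $j$, each with its own positive weight, and a set of $n$ balls is chosen with probability proportional to the product of its weights. Here $Y_j$ is a sum of independent Bernoulli variables whose odds are the weights, so it is $PF_3$. Weights that depend only on color give Fisher's noncentral multiple hypergeometric distribution, and equal weights give the central one.

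Let $\mathcal L$ be a family of non-empty subsets of $\{1,\dots,m\}$, any two of which are disjoint or nested. Given integers $l_J\le u_J$, we call

$$R=\Big\{x\in\prod_j[s_j]:\ l_J\le\sum_{j\in J}x_j\le u_J\ \text{ for all }J\in\mathcal L\Big\}$$

a *nested quota set*. It is *symmetric* if $l_J+u_J=\sum_{j\in J}s_j$ for every $J\in\mathcal L$. When $\mathcal L$ consists of singletons, $R$ is a rectangle, and symmetric rectangles give the symmetric cores of Levin (2023).

**Theorem 1.** *Suppose each $Y_j$ is $PF_3$, as in any weighted urn, and let $R$ be a non-empty nested quota set. Then $\pi_n=P_n[X\in R]$ is unimodal in $n$. More precisely, there are $n_0\le n_1\le n_2\le n_3$ such that $\pi_n=0$ outside $\{n_0,\dots,n_3\}$ and*

$$0<\pi_{n_0}<\cdots<\pi_{n_1}=\cdots=\pi_{n_2}>\cdots>\pi_{n_3}>0.\tag{1}$$

*If also $R$ is symmetric and each $Y_j$ is symmetric about $s_j/2$, then $\pi_n\ge\pi_{n'}$ whenever $|n-t/2|\le|n'-t/2|$.*

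Theorem 1 of Levin (2023) is the last assertion for rectangles and $Y_j\sim Bin(s_j,\frac12)$. A single symmetric core shows that our hypothesis on the laws is the weakest possible.

**Theorem 2.** *Let $Y_2$ have support $[s]$, and let $Y_1\sim Bin(2,p)$ be independent of it. Then $P_n[X_1=1]$ is unimodal in $n$ for every $0<p<1$ if and only if $Y_2$ is $PF_3$.*

In particular, symmetry and log-concavity do not suffice. If $p=\frac12$ and $Y_2$ is uniform on $[2]$, then $(\pi_1,\pi_2,\pi_3)=(\frac23,\frac12,\frac23)$. Nor can nesting be dropped. With four equally weighted balls of different colors, the quotas $X_1+X_j=1$ for $j=2,3,4$ give $(\pi_1,\pi_2,\pi_3)=(\frac14,0,\frac14)$.

The strongest earlier results we know of concern equal weights. Levin (2024a) proved that $\pi_n$ is then log-concave for every rectangle; see Remark 2 of Levin (2024b). This also follows, for nested quotas too, from the theorem of Liggett (1997) that convolving ultra-log-concave sequences of orders $a$ and $b$ gives one of order $a+b$. For unequal weights, log-concavity is false. Take two balls of color 1 with weight 10, two of color 2 with weight 1, and the symmetric core $[X_1=1]$. Then $(\pi_1,\pi_2,\pi_3)=(\frac{10}{11},\frac{40}{141},\frac1{11})$, so $\pi_2^2<\pi_1\pi_3$ and the peak is not at $t/2$.

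Two cases of unimodality under unequal weights are classical. If there are only upper quotas or only lower quotas, $\pi_n$ is monotone by Efron (1965). A single two-sided quota is handled by variation diminution (Karlin, 1968). That argument cannot be iterated, because truncation destroys the $PF_3$ property.

Our proof replaces $PF_3$ by a comparison that survives both convolution and truncation. It compares a sequence with all translates of a reference sequence, in the spirit of Shaked's (1982) sign-change criteria for dispersive ordering. The reduction to extremal sequences adapts the localization method of Fradelizi and Guédon (2004). Marsiglietti and Melbourne (2020) developed its discrete form and applied it to convolution inequalities.

Section 2 proves both theorems and ends with a quantitative corollary. Section 3 discusses consequences and limitations.

## 2. Proofs of Theorems 1 and 2

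Sequences in this section are finitely supported on $\mathbb Z$. We identify $f$ with $\sum_kf_kz^k$, so $fg$ denotes convolution. We write $f|_I$ for $f$ set to zero outside $I$, and

$$v_k(f)=(f_{k-1},f_k,f_{k+1}).$$

A vector is *positive* if all its entries are. Let $\mathcal T$ be the set of non-zero, non-negative sequences supported within two consecutive integers. For $A\in\mathcal T$, let $\mu(A)=\sum kA_k/\sum A_k$. A real sequence $D$ has a *dip* if $(D_i,D_j,D_k)$ has strict signs $(+,-,+)$ for some $i<j<k$.

Let $G$ be $PF_3$, shifted to have support $[s]$. For $k\in[s]$ put $\xi_k=G_{k-1}/G_k$ and $\eta_k=G_{k+1}/G_k$. For $i<j<k$ in $[s]$, the minor with rows $i,j,k$ and columns $-1,0,1$ is

$$G_iG_jG_k\{(\xi_j-\xi_i)(\eta_k-\eta_i)-(\eta_j-\eta_i)(\xi_k-\xi_i)\}.\tag{2}$$

Log-concavity makes $\xi_k$ non-decreasing, and in fact it is strictly increasing. Otherwise take the largest $k$ with $\xi_k=\xi_{k+1}$. Then $k\ge1$ and $\eta_{k+1}<\eta_k$, so (2) is negative for the rows $0,k,k+1$.

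Let $C_G$ interpolate the vertices $(\xi_k,\eta_k)$ linearly and vanish beyond $\xi_s$. By (2), $C_G$ is convex on $[0,\infty)$. It is strictly decreasing while positive, and $\xi C_G(\xi)<1$ because $\eta_k=1/\xi_{k+1}$ for $k<s$. Define

$$\Phi_G(a,b)=b\,C_G(a/b)\quad(a\ge0,\ b>0),\qquad K(G)=\{(a,b,c)\text{ positive}:\ c>\Phi_G(a,b)\}.$$

The function $\Phi_G$ is convex and positively homogeneous. The set $K(G)$ is open. It is also *monotone*: a member stays in it when $a$ or $c$ is increased, or when $b$ is decreased to a positive value.

Let $\mathcal V(G)$ consist of the non-negative sequences $f$ with interval support, possibly empty, such that $v_k(f)\notin K(G)$ for all $k$. Its members are log-concave, and it is closed under truncation to intervals. Shifting or rescaling $G$ changes neither $K(G)$ nor $\mathcal V(G)$. Reflecting $G$ interchanges $a$ and $c$ in $K(G)$, and so reflects $\mathcal V(G)$.

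**Lemma 1.** *Let $G$ be $PF_3$ and let $k$ be an integer.*

*(a) If $A\in\mathcal T$ and $v_k(GA)=(a,b,c)$ with $b>0$, then $c\ge\Phi_G(a,b)$, with equality if $a>0$. In particular, $GA\in\mathcal V(G)$.*

*(b) For $b,c>0$ there is a unique $A\in\mathcal T$ with $(GA)_k=b$ and $(GA)_{k+1}=c$. Its mean $\mu(A)$ is a strictly increasing function of $c/b$.*

*(c) Let $w=(a,b,c)$ be positive. If $c=\Phi_G(a,b)$, then $w=v_k(GA)$ for some $A\in\mathcal T$. If $w\in K(G)$, then $w-v_k(GA)$ has signs $(+,-,+)$ for some $A\in\mathcal T$ with $(GA)_{k+1}>0$.*

*(d) If $D$ has no dip, then $v_k(GD)$ does not have signs $(+,-,+)$.*

*Proof.* Take the support of $G$ to be $[s]$. The non-zero triples of $G$ are $v_{-1}(G)=(0,0,G_0)$, $v_{s+1}(G)=(G_s,0,0)$, and $v_i(G)=G_i(\xi_i,1,\eta_i)$ for $i\in[s]$.

(a) The vector $v_k(GA)$ is a non-negative combination of two consecutive triples. So $(a/b,c/b)$ lies on the graph of $C_G$ or on the vertical ray above $(0,\eta_0)$.

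(b) The pair in question is $\sum_iA_{k-i}(G_i,G_{i+1})$. For $-1\le i\le s$, the slopes of the vectors $(G_i,G_{i+1})$ decrease strictly from $\infty$ to $0$. Consecutive vectors therefore divide the quadrant into sectors, which gives both assertions.

(c) In the first case, use (b) to match $(a,b)$ at positions $k-1,k$, and apply (a). In the second, take $\varepsilon>0$ with $(a,b+\varepsilon,c-\varepsilon)\in K(G)$, and match $(b+\varepsilon,c-\varepsilon)$ at positions $k,k+1$. Then $(GA)_{k-1}<a$, since otherwise monotonicity would put $v_k(GA)$ in $K(G)$.

(d) This is a case of variation diminution, which we verify directly. We have $v_k(GD)=\sum_{i=-1}^{s+1}D_{k-i}v_i(G)$, and we may assume that some coefficient is positive. Let $p\le q$ be the first and last such indices. The coefficients are non-negative for $p\le i\le q$ and non-positive otherwise. With $\xi_{-1}=\eta_{s+1}=0$, put

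$$L(a,b,c)=\begin{cases}\alpha a-\beta b+c,&0\le p\le q\le s,\\ a-\xi_qb,&p=-1,\ q\le s,\\ c-\eta_pb,&p\ge0,\ q=s+1,\\ -b,&p=-1,\ q=s+1.\end{cases}$$

Here $\eta=\beta-\alpha\xi$, with $\alpha,\beta\ge0$, is the line through vertices $p$ and $q$, or a supporting line at that vertex if $p=q$. In each case $L(v_i(G))$ is non-positive for $p\le i\le q$ and non-negative otherwise. Hence $L(v_k(GD))\le0$, whereas $L>0$ on every vector with signs $(+,-,+)$. □

Suppose that $f\in\mathcal V(G)$, that $E=GA$ with $A\in\mathcal T$, and that $v_k(f)$ and $E_k$ are positive. By Lemma 1(a) and the monotonicity of $C_G$,

$$\frac{f_{k-1}}{f_k}\ge\frac{E_{k-1}}{E_k}\quad\Longrightarrow\quad\frac{f_{k+1}}{f_k}\le\frac{E_{k+1}}{E_k}.\tag{3}$$

Strict inequality on the left gives strict inequality on the right.

**Lemma 2.** *If $G,H$ are $PF_3$ and $f\in\mathcal V(G)$, then $fH\in\mathcal V(GH)$.*

*Proof.* Suppose $v_n(fH)\in K(GH)$. By Lemma 1(c), $v_n(H(f-GA))$ has signs $(+,-,+)$ for some $A\in\mathcal T$. By Lemma 1(d), $f-GA$ has a dip. Between the outer indices of that dip, inclusive, $f$ is positive, and the first maximizer $k$ of $(GA)_k/f_k$ is interior. This contradicts the strict form of (3). □

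The next lemma is the localization step.

**Lemma 3.** *Let $G,H$ be $PF_3$, and let $g\ge0$ have interval support. If $v_n(fg)\in K(GH)$ for some $f\in\mathcal V(G)$, then this holds for some $f=(GA)|_{\{l,\dots,u\}}$ with $A\in\mathcal T$.*

*Proof.* We may truncate $f$ to the finite interval $I=\{k:v_{n-k}(g)\ne0\}$. Consider all $f'\in\mathcal V(G)$ supported in $I$ with

$$(f'g)_{n\pm1}=(fg)_{n\pm1},\qquad (f'g)_n\le(fg)_n.$$

This set is non-empty and bounded. It is closed, since $K(G)$ is open and non-zero limits of $PF_2$ sequences are $PF_2$. For each member, $f'g$ has interval support. Thus $(f'g)_n>0$, and $v_n(f'g)\in K(GH)$ by monotonicity.

Among the members minimizing $(f'g)_n$, choose one of greatest Euclidean norm and rename it $f$. Let its support be $\{l,\dots,u\}$. Call $k$ *tight* if $l<k<u$ and $f_{k+1}=\Phi_G(f_{k-1},f_k)$. For each tight $k$, convexity gives a linear function $\Lambda_k\le\Phi_G$ with equality at $(f_{k-1},f_k)$.

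Suppose some $k$ with $l<k<u$ is not tight. The equations

$$\delta_{k+1}=\Lambda_k(\delta_{k-1},\delta_k)\quad(k\text{ tight}),\qquad(\delta g)_{n-1}=(\delta g)_{n+1}=0$$

then number at most $u-l$, so they have a non-zero solution $\delta$ supported in $\{l,\dots,u\}$. For small $\varepsilon>0$, both sequences $f\pm\varepsilon\delta$ lie in $\mathcal V(G)$: use $\Lambda_k\le\Phi_G$ at tight indices and continuity at the others. Minimality forces $(\delta g)_n=0$. Both sequences are then minimizers, and one has greater norm than $f$, a contradiction.

So every interior index is tight. Choose $GA$ to agree with $f$ at $l$ and, if $u>l$, at $l+1$. By Lemma 1(a), the two sequences obey the same recursion and agree up to $u$. □

The main step treats an extremal sequence truncated on one side.

**Lemma 4.** *Let $G,H$ be $PF_3$, and suppose $gA\in\mathcal V(H)$ for every $A\in\mathcal T$. If $f=(GA)|_{(-\infty,u]}$ with $A\in\mathcal T$, then $fg\in\mathcal V(GH)$.*

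*Proof.* By shifting and rescaling $G$, take $A=1+\lambda z$ with $\lambda\ge0$. Put $h=gA$ and $G^-=G|_{(-\infty,u-1]}$. Then $g,h\in\mathcal V(H)$ and $f=G^-A+G_uz^u$. Write $K=K(GH)$ and $j=n-u$, and suppose for a contradiction that

$$v_n(fg)=v_n(G^-h)+G_uv_j(g)\in K.$$

Since $(fg)_{n+1}>0$, we have $g_k>0$ for some $k\ge j+1$. If $g_{j-1}=0$, then $g$ vanishes below $j$. In that case $v_n(Gh)-v_n(fg)=(0,0,\gamma)$ with $\gamma\ge0$, so $v_n(Gh)\in K$, contrary to Lemma 2. Hence $v_j(g)$ and $v_j(h)$ are positive.

Consider $q=(q_1,q_2,q_3)=v_j(g)+\tau(1,-\lambda,\lambda^2)$. At $\tau=0$ we have $q_3\le\Phi_H(q_1,q_2)$. As $\tau$ increases to $g_j/\lambda$ (to $\infty$ if $\lambda=0$), the vector $q$ stays positive and $\Phi_H(q_1,q_2)$ eventually vanishes. Fix $\tau\ge0$ for which $q$ is positive and $q_3=\Phi_H(q_1,q_2)$. By monotonicity,

$$w:=v_n(G^-h)+G_uq\in K.$$

Direct substitution, together with $q_1q_3<q_2^2$, gives

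$$(h_j,h_{j+1})=(q_2,q_3)+\lambda(q_1,q_2),\qquad \frac{q_3}{q_2}\le\frac{h_{j+1}}{h_j}\le\frac{q_2}{q_1}.\tag{4}$$

Choose $A'\in\mathcal T$ so that $E=HA'$ agrees with $h$ at $j$ and $j+1$. Let $\hat h_k=E_k$ for $k\le j+1$ and $\hat h_k=h_k$ for $k\ge j$. Every triple of $\hat h$ is a triple of $E$ or of $h$, so $\hat h\in\mathcal V(H)$. Induction using (3) shows that $\hat h_k=\rho_kE_k$, where $\rho_k$ is non-increasing and $0\le\rho_k\le1$. Put

$$v=v_n(GE),\qquad w_1=v_n(G\hat h),\qquad w_2=v_n(G^-E)+G_uq.$$

Both $w-w_2$ and $w_1-v$ equal $\sum_{k\ge j+2}(h_k-E_k)v_{n-k}(G)$. Therefore

$$w_1+w_2=w+v.\tag{5}$$

A bar over a triple $(a,b,c)$ will denote the pair $(b,c)$, and $\sigma$ will denote its slope $c/b$.

*Claim 1. We have $\sigma(w_2)\le\sigma(v)$ and $w_2\in K$.*

*Proof of claim.* Clearly $\bar w_1\le\bar v$ entrywise. By (4),

$$\bar w_2=\sum_{i<u}G_i(E_{n-i},E_{n-i+1})+G_u(q_2,q_3),$$

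$$\bar v-\bar w_2=\sum_{i>u}G_i(E_{n-i},E_{n-i+1})+\lambda G_u(q_1,q_2).$$

So (5) gives $0<\bar w\le\bar w_i\le\bar v$ for $i=1,2$. By (4) and the log-concavity of $E$, the non-zero summands in the first line have slope at most $h_{j+1}/h_j$, and those in the second have at least that slope. Hence $\sigma(w_2)\le\sigma(v)$. Also $\sigma(w_1)\le\sigma(v)$, because $(GE)_n(G\hat h)_{n+1}-(GE)_{n+1}(G\hat h)_n$ equals

$$\sum_{k<k'}E_kE_{k'}(\rho_{k'}-\rho_k)(G_{n-k}G_{n+1-k'}-G_{n+1-k}G_{n-k'})\le0.$$

Let $L(a,b,c)=\sigma(v)b-c$. Then $L(w_i)\ge0$ and $L(w_1)+L(w_2)=L(w)$. Choose $\alpha_1,\alpha_2\ge0$ with sum 1 such that $L(w_i)=\alpha_iL(w)$. The pair $\bar w_i-\alpha_i\bar w$ is non-negative and proportional to $\bar v$. So we can write

$$w_i=\alpha_iw+\beta_iv+(\gamma_i,0,0),\qquad\beta_i\ge0.$$

By (5), $\beta_1+\beta_2=1$ and $\gamma_1+\gamma_2=0$. Thus for some $i$, either $\gamma_i>0$ or $\gamma_i=0<\alpha_i$.

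By Lemma 1(a) and convexity, $\alpha_iw+\beta_iv$ satisfies $c\ge\Phi_{GH}(a,b)$, strictly if $\alpha_i>0$. Since $c>0$, increasing $a$ also makes this inequality strict. Hence $w_i\in K$ for this $i$. Lemma 2 excludes $i=1$. □

By Lemma 1(c), $q=v_j(HA'')$ for some $A''\in\mathcal T$. Consequently,

$$w_2=v_n(H\phi),\qquad\text{where }\phi=G^-A'+G_uz^uA''.$$

*Claim 2. For some $p$, we have $\phi_k=(GA')_k$ when $k<p$, $\phi_p\ge(GA')_p$, and $\phi_k=0$ when $k>p+1$.*

*Proof of claim.* Shifting $H$ shifts $A'$, $A''$ and $\phi$ together, so we may assume $0\le\mu(A')<1$. The three ratios in (4) are the slopes at positions $j,j+1$ of $HA''$, $HA'$ and $HzA''$. Lemma 1(b) gives $\mu(A'')\le\mu(A')\le\mu(A'')+1$. So $A''$ is supported in $\{-1,0\}$ or in $\{0,1\}$.

In the first case, take $p=u-1$. In the second, $p=u$ works provided $A''_0\ge A'_0$. By (4), $H(AA''-A')$ vanishes at $j$ and $j+1$. Eliminating the coefficient of $z$ in $AA''-A'$ from these two equations yields

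$$(A''_0-A'_0)(H_j^2-H_{j-1}H_{j+1})=\lambda A''_1(H_{j-1}^2-H_{j-2}H_j)\ge0.$$

Since $E_j,E_{j+1}>0$ and $H$ has interval support, $H_j>0$. Hence $H_j^2>H_{j-1}H_{j+1}$, as shown after (2), and $A''_0\ge A'_0$. □

Since $w_2\in K$, Lemma 1(c) provides $A^*\in\mathcal T$ such that $(GHA^*)_{n+1}>0$ and $v_n(H(\phi-GA^*))$ has signs $(+,-,+)$. These signs imply

$$\sigma(v_n(GHA^*))<\sigma(w_2)\le\sigma(v_n(GHA')),$$

so $\mu(A^*)<\mu(A')$ by Lemma 1(b). For members of $\mathcal T$, this ordering of means gives $A^*_iA'_k\ge A^*_kA'_i$ whenever $i<k$. As $G$ is $PF_2$, Cauchy–Binet yields

$$(GA^*)_i(GA')_k\ge(GA^*)_k(GA')_i\qquad(i<k).\tag{6}$$

By Lemma 1(d), $\phi-GA^*$ has a dip, say at $i<k<k'$. Claim 2 forces $k'\le p+1$, so $i<k\le p$. Then $(GA')_i=\phi_i>(GA^*)_i$ and $(GA')_k\le\phi_k<(GA^*)_k$. This contradicts (6) and proves the lemma. □

For a $PF_3$ sequence $H$, let $\mathcal M(H)$ be the set of $g$ such that $fg\in\mathcal V(GH)$ for every $PF_3$ sequence $G$ and every $f\in\mathcal V(G)$. Taking $G=1$ shows that $gA\in\mathcal V(H)$ for all $g\in\mathcal M(H)$ and $A\in\mathcal T$. In particular, $\mathcal M(H)\subseteq\mathcal V(H)$.

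**Lemma 5.** *Let $H,H'$ be $PF_3$. Then $H\in\mathcal M(H)$, $\mathcal M(H)\mathcal M(H')\subseteq\mathcal M(HH')$, and $\mathcal M(H)$ is closed under truncation to intervals.*

*Proof.* The first assertion is Lemma 2, and the second follows by applying the definition twice. For the third, by reflection it suffices to treat $g'=g|_{(-\infty,U]}$ with $g\in\mathcal M(H)$.

The sequence $g'(1+\lambda z)$ agrees with $g(1+\lambda z)$ up to $U$, is no larger at $U+1$, and vanishes afterwards. Hence $g'A\in\mathcal V(H)$ for all $A\in\mathcal T$, and Lemma 4 applies to $g'$.

Suppose $v_n(fg')\in K(GH)$ with $f\in\mathcal V(G)$. By Lemma 3, we may take $f=(GA)|_{\{l,\dots,u\}}$.

If $l+U\ge n$, then $v_n(fg)-v_n(fg')=(0,0,\gamma)$ with $\gamma\ge0$. So $v_n(fg)\in K(GH)$, contrary to $g\in\mathcal M(H)$.

If $l+U<n$, replacing $f$ by $(GA)|_{(-\infty,u]}$ changes $fg'$ only at indices up to $l-1+U\le n-2$. So $v_n(fg')$ is unchanged, contrary to Lemma 4. □

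*Proof of Theorem 1.* Add the singletons and $\{1,\dots,m\}$ to $\mathcal L$, with vacuous quotas, if they are absent. Let $G^J$ be the probability function of $\sum_{j\in J}Y_j$. For a singleton $J$, let $F^J$ be $G^J$ truncated to $\{l_J,\dots,u_J\}$. Any other $J\in\mathcal L$ is partitioned by its maximal proper subsets $J'\in\mathcal L$, and we let $F^J$ be $\prod_{J'}F^{J'}$ truncated to $\{l_J,\dots,u_J\}$. By Lemma 5 and induction, $F^J\in\mathcal M(G^J)$.

For the full set, drop the superscripts. Then $F_n=P[Y\in R,\ \sum_jY_j=n]$, so

$$\pi_n=F_n/G_n\qquad\text{with }F\in\mathcal V(G).\tag{7}$$

Thus $\pi$ has interval support. The strict form of (3), with $E=G$, shows that $\pi_{n-1}>\pi_n>0$ implies $\pi_n>\pi_{n+1}$ for $0<n<t$. By reflection, $\pi_{n+1}>\pi_n>0$ implies $\pi_n>\pi_{n-1}$. These facts give (1). In the symmetric case $\pi_n=\pi_{t-n}$, and the last assertion follows. □

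*Proof of Theorem 2.* Sufficiency follows from Theorem 1. Conversely, let $G$ be the probability function of $Y_2$, define $\xi_k,\eta_k$ as before, and put $\omega=p/(1-p)$. For $k\in[s]$,

$$\frac1{P_{k+1}[X_1=1]}=1+\frac{\eta_k+\omega^2\xi_k}{2\omega}.$$

Unimodality therefore gives, for all $\theta>0$ and $i<j<k$ in $[s]$,

$$\eta_j+\theta\xi_j\le\max\{\eta_i+\theta\xi_i,\ \eta_k+\theta\xi_k\}.$$

Taking $i=0$ and $\theta\to\infty$ shows that $\xi$ is non-decreasing, so $G$ is $PF_2$. Expression (2) then vanishes if $\xi_i=\xi_k$ or $\eta_i=\eta_k$. Otherwise, the choice $\theta=(\eta_i-\eta_k)/(\xi_k-\xi_i)$ shows that it is non-negative. A minor on the columns $-1,0,1$ that uses a row outside $[s]$ is zero or a positive multiple of a smaller minor. Thus all minors of order three with consecutive columns are non-negative.

For the other minors we use two standard identities for Schur functions (Macdonald, 1995, §§I.5 and I.9). They are $s_{\lambda/\mu}=\det(h_{\lambda_a-\mu_b-a+b})$ and $s_{\lambda/\mu}=\sum_{\nu\subseteq\lambda}c^\lambda_{\mu\nu}s_\nu$, where $c^\lambda_{\mu\nu}\ge0$. With $h_k=G_k/G_0$, they express each minor of order three as a non-negative combination of those with consecutive columns. Hence $G$ is $PF_3$. □

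Statement (7) says more than (1), since (3) may be applied with any translate of $G$.

**Corollary to Theorem 1.** *Let each $Y_j$ be $PF_3$ and let $R$ be a non-empty nested quota set. Put $S=\sum_jY_j$, and let $W$ have the law of $S$ given $Y\in R$. If $n-1$ and $n$ lie in the support of $W$, then for every $k\in[t]$,*

$$\frac{P[W=n-1]}{P[W=n]}\ge\frac{P[S=k-1]}{P[S=k]}\quad\Longrightarrow\quad\frac{P[W=n+1]}{P[W=n]}\le\frac{P[S=k+1]}{P[S=k]}.\qquad\square$$

This can be sharper than log-concavity even for central symmetric cores. In the card example of Levin (2023), $m=13$, $s_j=4$, and each count must lie in $\{1,2,3\}$. There $P[W=37]/P[W=38]=29/3$, so we may take $n=38$ and $k=48$. The corollary gives $\pi_{39}/\pi_{38}\le78/343\approx0.227$, while log-concavity gives $\pi_{39}/\pi_{38}\le\pi_{38}/\pi_{37}=38/145\approx0.262$.

## 3. Discussion

In survey sampling, the weighted urn is the conditional Poisson design, and nested quotas describe strata within strata. For fixed weights and quotas, Theorem 1 shows that the sample sizes meeting all quotas with at least a prescribed probability form an interval. A guarantee over a range of sample sizes therefore needs checking only at its two ends.

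The ordering about $t/2$ also persists for some unequal weights. It holds for symmetric nested quotas whenever the multiset of weights in each color is invariant under $\omega\mapsto1/\omega$, since each $Y_j$ is then symmetric. Without symmetry, Theorem 1 does not locate the peak. It also does not cover Wallenius' noncentral distribution, in which weighted balls are drawn one at a time.
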